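\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\xf}{x_{\textup{f}}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Image}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{Minimum-Energy Controls for Nearly Symmetric Linear Systems
from a Square-Root Number of Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

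\begin{abstract}
We ask how many experiments are needed to learn minimum-energy controls
of an unknown linear system with $n$ states and $m$ inputs, when each
experiment reveals only the final state. We show that far fewer than $n$
suffice if the rank $r$ of $A-A^\tp$ is known and small, as in undirected
networks and networks with few directed links. For noise-free data,
random inputs, horizon at least $2n$, and $n\ge 33(m+r+1)$, we determine
the required number to within one experiment. For almost every system it
is about $\sqrt{2n(m+r+1)-r(r+1)}$, the targets being the states spanned
by the data. With designed inputs, $O(\sqrt{n(m+r)})$ experiments and
linear algebra give, for almost every such system, the exact
linear-quadratic feedback gain for identity weights, and the
minimum-energy input between any two states from which the system can be
released. Identifying the system matrices takes at least $n/2$
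experiments, so exact optimal control can be quadratically cheaper than
identification. Conversely, for horizons of at least $2n$, even adaptive
and randomized procedures need order $\sqrt{nm}$ experiments to learn one
minimum-energy input.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} an unknown plant evolve according to
\begin{align}\label{eq:system}
x(t+1)=Ax(t)+Bu(t),
\end{align}
with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Stack the inputs over
a horizon $T$ as $u=[u(T-1)^\tp\cdots u(0)^\tp]^\tp$, and let
$C_T=[B\ \ AB\ \cdots\ A^{T-1}B]$. Among the inputs that move the state
from $x_0$ to a reachable target $\xf$, the one of least Euclidean norm is
\begin{align}\label{eq:model}
u^*=C_T^\dag(\xf-A^Tx_0),
\end{align}
where $\dag$ denotes the pseudoinverse. Baggio, Katewa, and Pasqualetti
\cite{BKP} showed that $u^*$ can be computed from experiments that record
only an arbitrary input and the final state it produces. For $x_0=0$,
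they proved that $mT$ experiments suffice, and that $n$ are necessary if
the same data must serve every target.

These bounds leave a basic question open: is learning an optimal control
any cheaper than identifying the plant? The pair $(A,B)$ has $n(n+m)$
entries and an experiment returns $n$ numbers, so $n$ experiments is
already the scale of identification. If $A$ is symmetric, as in an
undirected network, the number of unknown entries is roughly halved. One
might then expect to save at most half of the experiments.

We show that the number of experiments drops to the order of its square
root. The quantity that governs the saving is
\[
r=\rank(A-A^\tp).
\]
A network in which $k$ pairs of nodes have unequal weights in the two
directions has $r\le 2k$. We do not assume sparsity, stability, or
knowledge of the graph or of $B$.

\noindent\textbf{Paper contributions.}
The first three results below concern noise-free data, with $n$ and $r$
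known.

First, we locate the threshold for random inputs and targets in the span
of the observed states. Let
\begin{align}\label{eq:D}
\begin{split}
D&=n(m+r+1)-\tfrac12 r(r+1),\\
N_0&=\min\{N:\tfrac12N(N+1)\ge D\}.
\end{split}
\end{align}
If $T\ge2n$ and
\begin{align}\label{eq:regime}
n\ge 33(m+r+1),
\end{align}
then for almost every system $N_0+1$ experiments determine the
minimum-energy inputs and $N_0-1$ do not (Theorem~\ref{thm:threshold}).
For $r=0$, sufficiency holds for every system and every horizon
(Theorem~\ref{thm:undirected}).

Second, we separate control from identification. Under \eqref{eq:regime}
and for almost every system, $O(\sqrt{n(m+r)})$ designed experiments and
polynomially many exact arithmetic operations yield the optimal
linear-quadratic gain for identity weights. They also yield the
minimum-energy input between any two states from which the plant can be
released. Identifying $(A,B)$ requires at least $n/2$ experiments
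(Corollary~\ref{cor:separation}).

Third, for $T\ge2n$, every adaptive randomized procedure needs
$\Omega(\sqrt{nm})$ experiments to learn even one minimum-energy input
(Theorem~\ref{thm:adaptive}). Our count for this task therefore has the
optimal order when $r=O(m)$.

Finally, for symmetric contractions and for orthogonal $A$, we show that
$O(m\sqrt T)$ noisy experiments give error bounds that depend neither on
$n$ nor on the conditioning of the controllability Gramian
(Theorem~\ref{thm:noise}). As in \cite{BKP}, the resource being counted is
the number of state measurements. We make no claim about the total
duration of the experiments.

\noindent\textbf{Related work.}
The method of \cite{BKP} has been extended to experiments of different
lengths \cite{BP}, to output control of networks \cite{BBP}, and to
stochastic systems \cite{SK}. Shortest experiments for identification and
for robust stabilization are characterized in \cite{CWR} and \cite{PD}.
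Without structural knowledge, data that determine the linear-quadratic
gain must identify the system, apart from a degenerate case \cite{WETC};
see also \cite{Pol}. We know of no earlier result that obtains these
optimal controls exactly, for dense controllable systems, from $o(n)$
state measurements.

Several ingredients come from other fields. The relation between inner
products of states and the response of a self-adjoint system underlies
the boundary control method \cite{Bel}. Recovering many terms of a Krylov
sequence from few vectors is the baby-step giant-step technique
\cite{Kal}. Square-root compression of Toeplitz covariance matrices
\cite{RLL} is the closest precedent for Theorem~\ref{thm:undirected}(ii)
and for the design in Theorem~\ref{thm:noise}. We also use displacement
rank \cite{KKM}, dimension counts of the kind used in phase retrieval
\cite{BCE}, and the rotational invariance exploited in query lower bounds
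\cite{CPLLN,DEM}. The main technical work here is to treat the nonlinear
family of Gram matrices generated by systems with given $n$ and $r$.

\section{Learning minimum-energy inputs from inner products}

Unless stated otherwise, experiments start at rest, have horizon $T$, and
are noise-free. The inputs and final states of $N$ experiments form the
matrices $U=[u_1\cdots u_N]$ and $X=[x_1\cdots x_N]=C_TU$. Define
\[
H_T=C_T^\tp C_T,\qquad \Pi=H_T^\dag H_T .
\]
The matrix $\Pi$ projects orthogonally onto $\Ker(C_T)^\perp$. Hence, for
any input $u$, applied or not, $\Pi u$ is the cheapest input with the same
effect as $u$. In particular, the minimum-energy input to a target
$\xf\in\Image(X)$ is
\begin{align}\label{eq:control}
u^*=\Pi\,UX^\dag\xf .
\end{align}
The factor $UX^\dag\xf$ is the suboptimal input proposed in \cite{BKP}.
We will recover its correction $\Pi$ from
\begin{align}\label{eq:gram}
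U^\tp H_TU=X^\tp X,
\end{align}
which consists of $N(N+1)/2$ scalar equations.

An \emph{orthogonal copy} of $(A,B)$ is a pair $(R^\tp AR,R^\tp B)$ with
$R$ orthogonal. It has the same $H_T$ and the same $r$. Two $n\times N$
matrices with equal Gram matrices differ by an orthogonal factor. Thus a
system satisfies \eqref{eq:gram} if and only if one of its orthogonal
copies reproduces the data.

For even $r\le n$, let $\Sigma_r$ be the class of pairs $(A,B)$ with
$\rank(A-A^\tp)\le r$. It is parametrized by $\theta=(S,L,B)$ through
\begin{align}\label{eq:theta}
A=S+LJL^\tp,\qquad S=S^\tp,\quad L\in\R^{n\times r},
\end{align}
where $J$ is a fixed invertible skew-symmetric $r\times r$ matrix.
``Almost every system in $\Sigma_r$'' refers to Lebesgue measure on
$\theta$; for almost every system the rank is exactly $r$. We say that
the data \emph{determine} a quantity in $\Sigma_r$ if it is the same for
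all systems in $\Sigma_r$ that reproduce the data.

\begin{remark}{\bf\emph{(Why targets and systems are restricted)}}
\label{rem:restrictions}
If $C_Tu=\xf\notin\Image(X)$, a reflection that fixes $\Image(X)$ and
moves $\xf$ gives a system with the same data that $u$ does not steer to
$\xf$. So $\Image(X)$ is the largest set of targets that experiments from
rest can serve. Other targets are treated in Section~\ref{sec:targets}.

Prior knowledge is also essential. If $X$ has full column rank, then
almost every unrestricted pair $(A',B')$ maps $U$ to a matrix of full
column rank, and is therefore similar to a pair that reproduces the data.
Since similarity preserves $\Pi$, the projector of almost every system
remains possible.\hfill$\square$
\end{remark}

\subsection{Undirected networks}

The equations \eqref{eq:gram} are least able to distinguish two
candidates whose difference has low rank. The first lemma quantifies
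this, and the second bounds the size of the low-rank set. Dimensions are
those of semialgebraic sets, for which we use the standard fiber
dimension formulas \cite{BCR}.

\begin{lemma}{\bf\emph{(Compression of symmetric matrices)}}
\label{lem:compression}
Let $\cZ$ be a semialgebraic set of real symmetric $d\times d$ matrices,
and let $\cZ_\rho$ be its subset of rank $\rho$. Suppose that
\begin{align}\label{eq:strata}
\dim\cZ_\rho<\frac{N+1}{2}\min\Big\{N,\frac\rho2\Big\}
\quad\text{for all }\rho\ge1 .
\end{align}
Then, for almost every $U\in\R^{d\times N}$, no nonzero $\Delta\in\cZ$
satisfies $U^\tp\Delta U=0$. If $\cZ$ is a linear space, the non-strict
inequality in \eqref{eq:strata} suffices.
\end{lemma}
\begin{IEEEproof}
Write $\Delta\in\cZ_\rho$ as $Z^\tp EZ$, with $Z\in\R^{\rho\times d}$ of
full row rank and $E$ diagonal with entries $\pm1$. The map $U\mapsto ZU$
is onto $\R^{\rho\times N}$. We have $U^\tp\Delta U=0$ exactly when the
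form $E$ vanishes on $\Image(ZU)$. The dimension $k$ of this isotropic
subspace is at most $\min\{N,\rho/2\}$.

Isotropic $k$-planes, when they exist, form a manifold of dimension
$k(\rho-k)-\binom{k+1}2$. Matrices with columns in a given $k$-plane have
$kN$ parameters. The corresponding set of matrices $U$ thus has
codimension at least $(\rho-k)(N-k)+\binom{k+1}2$. Put
$j=\min\{N,\lceil\rho/2\rceil\}$. Since $\rho-k\ge j$, this codimension is
at least
\begin{align*}
&j(N-k)+\tbinom{k+1}2\\
&\quad=\frac{j(N+1)+j(N-j)+(j-k)(j-k-1)}2\\
&\quad\ge\frac{j(N+1)}2>\dim\cZ_\rho .
\end{align*}
Hence the pairs $(\Delta,U)$ with $\Delta\in\cZ_\rho$ and
$U^\tp\Delta U=0$ form a set of dimension less than $dN$, whose
projection on $U$ is null. For a linear space, apply the result to its
elements of unit norm.
\end{IEEEproof}

Index a symmetric matrix by pairs $(a,i)$, where $1\le a\le p$ and
$0\le i<\ell_a$. We call it \emph{Hankel with $p$ chains} if its entry in
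position $((a,i),(b,j))$ depends only on $a$, $b$, and $i+j$. The chains
are \emph{balanced} if their lengths $\ell_a\ge1$ differ by at most one.

\begin{lemma}{\bf\emph{(Low-rank Hankel matrices)}}\label{lem:hankel}
For $p$ balanced chains, the symmetric Hankel matrices of rank $\rho$
form a set of dimension at most $\rho(p+1)$.
\end{lemma}
\begin{IEEEproof}
Write $\Delta=Z^\tp EZ$ as above, and fix one of the finitely many
choices of $E$. Denote the columns of $Z$ by $z_{a,i}$. The Hankel
property says that the pairs $(z_{a,i},z_{a,i+1})$ span an isotropic
subspace of $\R^{2\rho}$ for the symplectic form
\[
((y,y'),(z,z'))\mapsto y'^\tp Ez-y^\tp Ez' .
\]
They therefore lie in a Lagrangian subspace $\mathcal L$, which has
dimension $\rho$. Let $\mathcal I$ be the set of all such pairs
$(\mathcal L,Z)$ with $Z$ of full row rank.

Fix $(\mathcal L,Z)\in\mathcal I$ and a chain length $\ell=\ell_a$. We
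claim that the $\rho(\ell-1)$ linear equations
\begin{align}\label{eq:chain}
(y_i,y_{i+1})\in\mathcal L,\qquad 0\le i\le\ell-2,
\end{align}
in the unknowns $y_0,\dots,y_{\ell-1}\in\R^\rho$ are independent. A linear
dependence among them amounts to functionals $\alpha_i$, $i\in\mathbb Z$,
that are zero for $i\notin[1,\ell-2]$ and satisfy
\[
\alpha_i(y)=\alpha_{i+1}(y')\quad\text{for all }(y,y')\in\mathcal L .
\]
For each $i$ and $b$, the number $\alpha_{i+j}(z_{b,j})$ is then the same
for $j=0,\dots,\ell_b-1$. Since $\ell_b\ge\ell-1$, one of the indices
$i+j$ lies outside $[1,\ell-2]$, so this number is zero. Every $\alpha_i$
thus vanishes on every column of $Z$, and hence is zero. This proves the
claim.

Each chain consequently has $\rho$ free parameters once $\mathcal L$ is
fixed. Lagrangian subspaces form a manifold of dimension
$\binom{\rho+1}2$, so $\dim\mathcal I\le\binom{\rho+1}2+p\rho$. The group
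preserving $E$ has dimension $\binom\rho2$, acts freely on $\mathcal I$,
and leaves $\Delta$ unchanged. Subtracting its dimension gives
$\rho(p+1)$.
\end{IEEEproof}

Let $\mathcal H$ be the space of block matrices $[M_{i+j}]_{i,j=0}^{T-1}$
with symmetric $m\times m$ blocks. These are the symmetric Hankel
matrices with $m$ chains of length $T$.

\begin{theorem}{\bf\emph{(Experiments for undirected networks)}}
\label{thm:undirected}
Let $T\ge1$ and $N\ge4m+4$.
\begin{enumerate}
\item If $N(N+1)>2n(m+1)$, then for every system in $\Sigma_0$ and almost
every $U$, the data determine $H_T$ in $\Sigma_0$.
\item If $N(N+1)\ge(2T-1)m(m+1)$, then almost every $U$ has the following
property. For every system with symmetric $A$, of any dimension, $H_T$ is
the only solution in $\mathcal H$ of the linear equation \eqref{eq:gram}.
\end{enumerate}
In both cases \eqref{eq:control} gives the minimum-energy input to every
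$\xf\in\Image(X)$.
\end{theorem}
\begin{IEEEproof}
For symmetric $A$, block $(i,j)$ of $H_T$ is $B^\tp A^{i+j}B$, so
$H_T\in\mathcal H$. By Lemma~\ref{lem:hankel}, the rank-$\rho$ part of
$\mathcal H$ has dimension at most $\rho(m+1)<\rho(N+1)/4$.

For (i), let $\cZ\subseteq\mathcal H$ consist of the differences
$H_T'-H_T$, where $H_T'$ comes from any system in $\Sigma_0$. Each such
system has an orthogonal copy with diagonal state matrix. Hence
$\dim\cZ\le n(m+1)<N(N+1)/2$, and Lemma~\ref{lem:compression} applies. For
(ii), apply the same lemma to the linear space $\mathcal H$, whose
dimension is $(2T-1)m(m+1)/2$.
\end{IEEEproof}

\begin{remark}{\bf\emph{(Mechanical and power networks)}}
Suppose that $PA=A^\tp P$ for a known invertible symmetric $P$, and that
$\rank C_T=n$. Then $C_T^\tp PC_T$ belongs to $\mathcal H$ and has the
same kernel as $C_T$. Part (ii) therefore yields $\Pi$ once $X^\tp X$ is
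replaced by $X^\tp PX$. This covers the sampled dynamics of
$M\ddot q+\Gamma\dot q+\mathcal Kq=B_0u$, with state $(q,\dot q)$ and
symmetric $M\succ0$, $\Gamma$, and $\mathcal K$. One takes
$P=\left[\begin{smallmatrix}\Gamma&M\\M&0\end{smallmatrix}\right]$, so
inertia and damping must be known but the coupling $\mathcal K$ need not
be.\hfill$\square$
\end{remark}

\subsection{The threshold for nearly symmetric systems}

For our lower bounds we need the fact that one optimal input is typically
as hard to learn as the whole projector.

\begin{lemma}{\bf\emph{(One optimal input reveals $\Pi$)}}\label{lem:one}
Let $T\ge2n$. Fix an input $u_1\ne0$ or a target $\xf\ne0$, and let $u^*$
be the minimum-energy input from the origin to $C_Tu_1$ or to $\xf$,
respectively. For almost every $(A,B)\in\Sigma_r$, every $n$-dimensional
system that has $u^*$ as a minimum-energy input has the same $\Pi$ as
$(A,B)$.
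\end{lemma}
\begin{IEEEproof}
Almost every system in $\Sigma_r$ is controllable. Then $u^*=C_T^\tp c$
for a unique $c$, which is rational in $\theta$. The blocks
$B^\tp(A^\tp)^tc$ of $u^*$ are Markov parameters of the triple
$(A^\tp,c,B^\tp)$. If $c$ is cyclic for $A^\tp$, this triple is minimal.
Any $n$-dimensional triple with the same first $2n$ Markov parameters is
then similar to it \cite{Kai}, and similarity preserves $\Pi$.

Cyclicity is the nonvanishing of a rational function of $\theta$, so one
example suffices. Take $A$ diagonal with distinct entries, and target
$C_Tu_1$. Permuting the states permutes the entries of $c$. If one entry
vanished identically in $(A,B)$, all would, and $C_Tu_1$ would vanish
identically. This is impossible for $u_1\ne0$. So generically all entries
are nonzero and $c$ is cyclic. For the target $\xf$, pass to an orthogonal
copy in which $C_Tu_1$ is a multiple of $\xf$.
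\end{IEEEproof}

\begin{theorem}{\bf\emph{(Required number of random experiments)}}
\label{thm:threshold}
Assume $T\ge2n$ and \eqref{eq:regime}, and let $N_0$ be as in
\eqref{eq:D}. For almost every system in $\Sigma_r$ and almost every
$U\in\R^{mT\times N}$:
\begin{enumerate}
\item if $N\ge N_0+1$, the data determine $H_T$ in $\Sigma_r$, and hence
the minimum-energy input to every $\xf\in\Image(X)$;
\item if $1\le N\le N_0-1$, the data do not determine in $\Sigma_r$ the
minimum-energy input to the observed state $x_1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\cX$ be the complex Zariski closure of the set of matrices $H_T$
arising from $\Sigma_r$. It is irreducible by \eqref{eq:theta}. We use two
standard facts \cite{Sha}. The generic rank of the differential of a
rational map equals the dimension of the closure of its image. A dominant
morphism between irreducible varieties of equal dimension has finite
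fibers outside a proper subvariety of its target.

\textit{(Step 1: modal coordinates)}
Let $\zeta=(\Lambda,\beta,w,F)$. Here $\Lambda$ is real diagonal with
distinct entries $\lambda_j$, the matrix $\beta\in\R^{n\times m}$ has rows
$\beta_j^\tp$ and a first column of ones, $w\in\R^n$, and
$F\in\R^{n\times r}$. The conditions
\begin{align}\label{eq:Q}
Q_{jj}=w_j,\qquad \Lambda Q-Q\Lambda=FJF^\tp
\end{align}
define a unique symmetric $Q$, rational in $\zeta$. Restrict $\zeta$ to
the nonempty open set where $Q\succ0$. The pair
$(Q^{1/2}\Lambda Q^{-1/2},Q^{1/2}\beta)$ lies in $\Sigma_r$ by
\eqref{eq:Q}, and it has
\begin{align}\label{eq:modal}
H_T=Y^\tp QY,\qquad Y=[\beta\ \ \Lambda\beta\ \cdots\ \Lambda^{T-1}\beta].
\end{align}

Conversely, on a nonempty open set of parameters $\theta$, the matrix $A$
has distinct real eigenvalues and is controllable from the first input.
We can then write $A=V\Lambda V^{-1}$ and $B=V\beta$. With $Q=V^\tp V$ we
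have $\Lambda Q-Q\Lambda=V^\tp(A^\tp-A)V$, so \eqref{eq:Q} and
\eqref{eq:modal} hold for some $\zeta$. Both parametrizations therefore
have Zariski dense image in $\cX$. It follows that any rational function
of $H_T\in\cX$, such as $\Pi$, has the same generic rank in $\theta$ as in
$\zeta$.

\textit{(Step 2: the tangent space)}
Fix $\zeta$ with $\rank F=r$. Let $\cT$ be the image of the differential
of \eqref{eq:modal}. Its elements are
\[
\Delta=Y^\tp\dot QY+\dot Y^\tp QY+Y^\tp Q\dot Y .
\]
Call mode $j$ \emph{active} if $(\dot\lambda_j,\dot\beta_j)\ne0$, and let
$k$ be the number of active modes. Row $j$ of $Y$ has blocks
$\lambda_j^t\beta_j^\tp$, and row $j$ of $\dot Y$ has blocks
$\lambda_j^t\dot\beta_j^\tp+t\lambda_j^{t-1}\dot\lambda_j\beta_j^\tp$.
Since $T\ge2n$, the $2n$ sequences $\lambda_j^t$ and $t\lambda_j^{t-1}$ are
linearly independent. Also, $\beta_j$ has first entry one and
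$\dot\beta_j$ has first entry zero. Hence the rows of $Y$ and the active
rows of $\dot Y$ are jointly independent.

So $\dot Y$ has rank $k$ on $\Ker(Y)$. On this subspace $\Delta$ acts as
$Y^\tp Q\dot Y$, which has rank $k$ and maps into $\Ker(Y)^\perp$. In a
basis adapted to $\Ker(Y)$, the matrix $\Delta$ thus has a zero diagonal
block and off-diagonal blocks of rank $k$. Consequently,
\begin{align}\label{eq:active}
\rank\Delta\ge2k .
\end{align}
In particular $\Delta=0$ forces $k=0$, so
$\pi(\Delta)=(\dot\Lambda,\dot\beta)$ is a well-defined linear map from
$\cT$ onto a space of dimension $nm$. Differentiating $H_T(I-\Pi)=0$ gives
$\Delta(I-\Pi)=H_T\dot\Pi$, and therefore
\begin{align}\label{eq:Pidot}
\pi(\Delta)\ne0\ \Longrightarrow\ \dot\Pi\ne0 .
\end{align}

The kernel $\cT_0$ of $\pi$ consists of the matrices $Y^\tp\dot QY$ with
$\dot Q$ symmetric and
\begin{align}\label{eq:Qdot}
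\Lambda\dot Q-\dot Q\Lambda=\dot FJF^\tp+FJ\dot F^\tp .
\end{align}
The right side ranges over all skew-symmetric forms that vanish on
$\Ker(F^\tp)\times\Ker(F^\tp)$, and the diagonal of $\dot Q$ is free. Thus
\[
\dim\cT_0=n+\tbinom n2-\tbinom{n-r}2=D-nm,\qquad\dim\cT=D .
\]
We have shown, without using \eqref{eq:regime}, that $H_T$ has generic
rank $D$ as a function of $\theta$, and that $\Pi$ has generic rank at
least $nm$.

\textit{(Step 3: tangent vectors of low rank)}
We claim that, for almost every $\zeta$,
\begin{align}\label{eq:T0}
\dim\{\Delta\in\cT_0:\rank\Delta\le\rho\}\le\rho(r+1).
\end{align}
Note that $Y^\tp\dot QY$ and $\dot Q$ have the same rank. If $r=0$, then
$\dot Q$ is diagonal and \eqref{eq:T0} is clear.

Let $r>0$. For almost every $F$, the matrix
$[F\ \Lambda F\cdots\Lambda^{i-1}F]$ has rank $\min\{ir,n\}$ for all $i$.
Indeed, this holds when the columns of $F$ are the indicator vectors of a
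partition of the modes into parts whose sizes differ by at most one. The
observability indices $\ell_1,\dots,\ell_r$ of $(\Lambda,F^\tp)$ are then
balanced. The observer form \cite{Kai} provides a basis $c_{a,i}$ of
$\R^n$, with $1\le a\le r$ and $0\le i<\ell_a$, such that
\[
F^\tp c_{a,i}=0,\quad\Lambda c_{a,i}=c_{a,i+1}\quad(0\le i\le\ell_a-2).
\]
Evaluating \eqref{eq:Qdot} on two of these vectors gives
$c_{a,i+1}^\tp\dot Qc_{b,j}=c_{a,i}^\tp\dot Qc_{b,j+1}$. In this basis,
$\dot Q$ is Hankel with $r$ balanced chains. Lemma~\ref{lem:hankel} now
gives \eqref{eq:T0}.

Next consider the elements of $\cT$ of rank $\rho$. By \eqref{eq:active},
their image under $\pi$ has dimension at most $m\rho/2$. Two of them with
the same image differ by an element of $\cT_0$ of rank at most $2\rho$.
Writing $p=m+r+1$, we obtain
\begin{align}\label{eq:T}
\begin{split}
&\dim\{\Delta\in\cT:\rank\Delta=\rho\}\\
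&\qquad\le\tfrac12m\rho+2\rho(r+1)\le2p\rho .
\end{split}
\end{align}

\textit{(Step 4: sufficiency)}
By \eqref{eq:regime}, $(N_0+1)^2>2D\ge2np-p^2\ge65p^2$, and
$D\le\binom{n+1}2$. Hence
\begin{align}\label{eq:N0}
8p\le N_0\le n .
\end{align}
Let $U$ have $N_0$ columns. By \eqref{eq:T}, \eqref{eq:N0}, and
$\dim\cT=D$, Lemma~\ref{lem:compression} applies to $\cT$. By Fubini's
theorem, for almost every $U$ the map $\Delta\mapsto U^\tp\Delta U$ is
injective on $\cT$ at almost every $\zeta$. For such $U$, the image of
$\cX$ under $H\mapsto U^\tp HU$ has dimension $D=\dim\cX$.

Thus, for almost every $\theta$, only finitely many $H'\in\cX$ satisfy
$U^\tp H'U=X^\tp X$. Almost every further input $u$ satisfies
$u^\tp H'u\ne u^\tp H_Tu$ for each of these $H'\ne H_T$. One more
experiment therefore excludes them all, which proves (i).

\textit{(Step 5: necessity)}
It suffices to treat $N=N_0-1$, since removing experiments cannot remove
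an ambiguity. By \eqref{eq:N0},
\[
\dim\cT_0\le D-N_0\le\tbinom{N+1}2<D,\qquad N+1\ge4(r+1).
\]
By \eqref{eq:T0} and Lemma~\ref{lem:compression}, for almost every
$(\zeta,U)$ the map $\Delta\mapsto U^\tp\Delta U$ is injective on $\cT_0$.
It is not injective on $\cT$, by dimension. So some $\Delta$ has
$U^\tp\Delta U=0$ and $\pi(\Delta)\ne0$.

By \eqref{eq:Pidot} and Step 1, for almost every $U$ the map
$\theta\mapsto(U^\tp H_TU,\Pi)$ has larger generic rank than
$\theta\mapsto U^\tp H_TU$. The constant rank theorem gives, through
almost every $\theta$, a curve on which $U^\tp H_TU$ is constant and $\Pi$
is not. An orthogonal copy of a system on this curve reproduces the data
and has a different projector. By Lemma~\ref{lem:one}, it has a different
minimum-energy input to $x_1$.
\end{IEEEproof}

\begin{example}{\bf\emph{(A network with ten thousand nodes)}}
Let $n=10^4$, $m=2$, and $T=2n$. The sufficient number in \cite{BKP} is
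$mT=40{,}000$. For every undirected network, $245$ Gaussian experiments
suffice almost surely by Theorem~\ref{thm:undirected}. For almost every
such network, $244$ do not. For almost every system with $r=10$, $511$
experiments suffice and $509$ do not.\hfill$\square$
\end{example}

\subsection{A construction by linear algebra}

Theorem~\ref{thm:threshold} does not provide an efficient algorithm. With
designed inputs and a constant factor more experiments, linear algebra is
enough. A \emph{pulse at lag $t$} is a unit input on one channel at time
$T-1-t$. The $m$ pulses at lag $t$ return the columns of $A^tB$.

\begin{theorem}{\bf\emph{(Computing an orthogonal copy)}}\label{thm:pulses}
Assume \eqref{eq:regime} and $T\ge3\lceil n/m\rceil$. There is a set of at
most $5\sqrt{n(m+r)}$ pulses, depending only on $n$, $m$, and $r$, with the
following property. For almost every system in $\Sigma_r$, an orthogonal
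copy of the system can be computed from the final states with a number of
arithmetic operations, comparisons, and square roots that is polynomial
in $n$.
\end{theorem}
\begin{IEEEproof}
\textit{(Design)} Set
\[
\nu=\lceil n/m\rceil,\ \ q=1+\lceil r/m\rceil,\ \
s=\big\lceil\sqrt{2\nu/q}\,\big\rceil,\ \ \ell=qs .
\]
Apply the pulses at lags $0,1,\dots,\ell-1$ and at lags
$s,2s,\dots,\lceil2\nu/s\rceil s$. We have $m\nu\le34n/33$ and
$mq\le2(m+r)$. By \eqref{eq:regime}, each of the two groups contains at
most
\[
m\sqrt{2\nu q}+mq\le2.5\sqrt{n(m+r)}\le n
\]
pulses. In particular $2\le s\le\ell\le\nu$, and all lags are less than
$3\nu$.

\textit{(Reconstruction)}
Let $\cP_k$ be the space of $\R^m$-valued polynomials of degree less than
$k$. For $v(z)=\sum_tv_tz^t$, put $x[v]=\sum_tA^tBv_t$ and
$\phi(v)=L^\tp x[v]$. Define
\begin{align*}
h(v,v')&=x[v]^\tp x[v'],\\
\omega(v,v')&=h(zv,v')-h(v,zv')=-2\phi(v)^\tp J\phi(v'),\\
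\cV&=\{v\in\cP_{\ell-s+1}:\phi(z^kv)=0,\ 0\le k\le s-2\}.
\end{align*}
Assume for now that
\begin{align}\label{eq:cond}
\phi(\cP_{\ell-1})=\R^r,\qquad\cV+z\cV+\dots+z^{s-1}\cV=\cP_\ell .
\end{align}
The first group of pulses gives $h$ on $\cP_\ell\times\cP_\ell$, and hence
$\omega$ on $\cP_{\ell-1}\times\cP_{\ell-1}$. By the first condition in
\eqref{eq:cond}, $\phi(v)=0$ if and only if $\omega(v,\cP_{\ell-1})=0$. So
$\cV$ can be computed from the data.

On the states produced by $\cV$, the plant behaves for $s-1$ steps as if
it were symmetric. Precisely, $h(z^iv,v')=h(v,z^iv')$ for $v\in\cV$,
$0\le i<s$, and every $v'$. Given $0\le j\le2\nu$ and $f\in\R^m$, write
$i+j=ks+i'$ with $0\le i'<s$. Then
\[
h(z^iv,z^jf)=h(z^{i'}v,z^{ks}f).
\]
The right side is known, because $z^{i'}v\in\cP_\ell$ and
$k\le\lceil2\nu/s\rceil$. By the second condition in \eqref{eq:cond}, we
obtain $h$ on $\cP_\ell\times\cP_{2\nu+1}$, and hence $\omega$ on
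$\cP_{\ell-1}\times\cP_{2\nu}$.

Let $\Omega_{ab}$ be the matrices of $\omega$, where index $1$ stands for
$\cP_{\ell-1}$ and index $2$ for $\cP_{2\nu}$. Since
$\phi(\cP_{\ell-1})=\R^r$, we have
$\Omega_{22}=\Omega_{21}\Omega_{11}^\dag\Omega_{12}$. Now, for
$e,f\in\R^m$ and $0\le i,j\le\nu$, every term on the right of
\[
h(z^ie,z^jf)=h(e,z^{i+j}f)+\sum_{k=0}^{i-1}\omega(z^ke,z^{i+j-1-k}f)
\]
is known. This gives $H_{\nu+1}$.

If $\rank C_\nu=n$, use pivoted Cholesky factorization to write
$H_{\nu+1}=G^\tp G$, where $G=[G_0\cdots G_\nu]$ has $n$ rows. Then
$C_{\nu+1}=RG$ for an orthogonal $R$, and
\[
\hat B=G_0,\qquad\hat A=[G_1\cdots G_\nu][G_0\cdots G_{\nu-1}]^\dag
\]
satisfy $(\hat A,\hat B)=(R^\tp AR,R^\tp B)$.

\textit{(Genericity)}
Take $S$ diagonal with distinct entries, and let the columns of $B$ be
the indicator vectors of a partition into $m$ parts whose sizes differ by
at most one. For $L=0$ we then have $\rank C_k=\min\{mk,n\}$ for all $k$.
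So $\rank C_\nu=n$ for almost every system.

Both conditions in \eqref{eq:cond} hold if the linear map
\begin{align}\label{eq:onto}
(v^0,\dots,v^{s-1})\mapsto
\Big(\sum_iz^iv^i,\ \big(\phi(z^kv^i)\big)_{i<s,\,k<s-1}\Big)
\end{align}
from $(\cP_{\ell-s+1})^s$ to $\cP_\ell\times\R^{rs(s-1)}$ is onto. Its
matrix is polynomial in $\theta$, so again one example suffices.

Let $e_a$ be the standard basis of $\R^m$. Choose $r$ of the
$m(q-1)\ge r$ monomials $z^{js-1}e_a$ with $1\le j<q$, and let
$\phi_0:\cP_{\ell-1}\to\R^r$ return their coefficients. The entries of
$\phi_0(z^kv)$, $0\le k\le s-2$, are distinct coefficients of $v$, none at
a degree divisible by $s$. They are therefore independent functionals.
Their common kernel contains all $z^{js}e_a$ with $0\le j<q$, whose shifts
by $0,\dots,s-1$ span $\cP_\ell$. So \eqref{eq:onto} is onto when
$\phi=\phi_0$.

Keep $S$ and $B$ as above. Since $m(\ell-1)\le n$, there is $L_0$ such that
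$L_0^\tp[B\ SB\cdots S^{\ell-2}B]$ represents $\phi_0$. For
$L=\varepsilon L_0$, we have $\phi/\varepsilon\to\phi_0$ on $\cP_{\ell-1}$
as $\varepsilon\to0$. Surjectivity is an open condition and is unaffected
by scaling $\phi$, so it holds for small $\varepsilon\ne0$.
\end{IEEEproof}

\subsection{Arbitrary targets and optimal feedback}\label{sec:targets}

An orthogonal copy differs from the plant by an unknown matrix $R$ with
$\binom n2$ parameters. There is no need to learn all of $R$. Steering the
copy to a vector $\hat y$ and applying the same input to the plant returns
$R\hat y$ in one experiment.

\begin{theorem}{\bf\emph{(From a copy to the plant)}}\label{thm:transfer}
Suppose that $\rank C_T=n$ and that an orthogonal copy $(\hat A,\hat B)$
of $(A,B)$ is known.
\begin{enumerate}
\item The gain $K$ of the feedback $u=-Kx$ that minimizes
$\sum_{t\ge0}(\|x(t)\|^2+\|u(t)\|^2)$ is obtained from $m$ further
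experiments started at rest.
\item For any $x_0$ and $\xf$, the input \eqref{eq:model} is obtained from
at most $3\sqrt n+m$ further experiments. Each either starts at rest, or
starts at $x_0$ or $\xf$ with zero input and horizon less than $\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\hat C_T=R^\tp C_T$ be the controllability matrix of the copy. The
input $\hat C_T^\dag\hat y$ steers the plant from rest to $R\hat y$.

(i) The optimal gain of the copy is $\hat K=KR$. Take for $\hat y$ the $m$
columns of $\hat K^\tp$. The measured final states are the columns of
$K^\tp$.

(ii) Let $k=\lceil\sqrt n\,\rceil$. By controllability, $\R^n$ has a basis
made of at most $m$ chains $b,\hat Ab,\hat A^2b,\dots$. The same is true
for $\hat A^\tp$, which is similar to $\hat A$. Cut these chains into
pieces of length at most $k$. This shows that there are
$\lfloor n/k\rfloor+m$ vectors $\hat y_j$ for which the vectors
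$(\hat A^\tp)^t\hat y_j$, $0\le t<k$, span $\R^n$. Almost every choice of
that many vectors then has the same property.

Measure $y_j=R\hat y_j$. For $\xi\in\{x_0,\xf\}$, also measure $A^t\xi$ for
$1\le t<k$. The equations
\[
y_j^\tp A^t\xi=\hat y_j^\tp\hat A^t\hat\xi,\qquad0\le t<k,
\]
determine $\hat\xi=R^\tp\xi$. Finally,
$u^*=\hat C_T^\dag(\hat x_{\textup f}-\hat A^T\hat x_0)$.
\end{IEEEproof}

Part (i) also calls for solving the Riccati equation of the copy, as any
model-based design would. The polynomial operation count stated in the
introduction is apart from this standard step.

\begin{corollary}{\bf\emph{(Control is cheaper than identification)}}
\label{cor:separation}
Under the assumptions of Theorem~\ref{thm:pulses}, and for almost every
system in $\Sigma_r$, the gain $K$ can be learned from at most
$5\sqrt{n(m+r)}+m$ experiments. If the plant can be released from $x_0$
and $\xf$, the input \eqref{eq:model} can be learned from at most
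$5\sqrt{n(m+r)}+3\sqrt n+m$ experiments. In contrast, determining a
controllable pair $(A,B)$ in $\Sigma_r$ requires at least $n$ experiments
from rest, and at least $n/2$ experiments with arbitrary initial states
and horizons.
\end{corollary}
\begin{IEEEproof}
The upper bounds combine Theorems~\ref{thm:pulses} and
\ref{thm:transfer}. With fewer experiments than the lower bounds, all
initial and final states lie in a hyperplane. Let $R$ be the reflection
in it. The pair $(RAR,RB)\in\Sigma_r$ produces the same data. It differs
from $(A,B)$ because $RC_n\ne C_n$.
\end{IEEEproof}

\subsection{Limits of adaptive experiments}

An \emph{adaptive procedure} chooses each experiment, including its
horizon, as a Borel function of the earlier outcomes and of independent
randomness. It chooses its answer in the same way.

\begin{theorem}{\bf\emph{(Lower bounds for all procedures)}}
\label{thm:adaptive}
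Let $T\ge2n$, and fix an adaptive procedure that uses at most $N$
experiments. In each of the following cases, for almost every system in
$\Sigma_r$, it succeeds with probability zero.
\begin{enumerate}
\item Experiments start at rest, the answer sought is $H_T$, and $N<N_0$.
\item Experiments start at rest, the answer sought is $\Pi u_1$ for a
prescribed $u_1\ne0$, and $N(N+1)<2nm$.
\item Initial states are arbitrary, the answer sought is the
minimum-energy input from the origin to a prescribed $\xf\ne0$, and
$(N+1)(2N+1)<nm$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{(Scalar queries)}
Let $\mathcal M$ be an analytic submanifold of a Euclidean space, and let
$\Phi$ be an analytic map on $\mathcal M$ whose differential has rank
greater than $d$ everywhere. Consider a deterministic Borel strategy that
evaluates $d$ adaptively chosen real polynomials at an unknown point of
$\mathcal M$. We claim that it returns the value of $\Phi$ only on a null
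subset of $\mathcal M$.

For $d=0$, this holds because the level sets of $\Phi$ are null. For
$d>0$, we may assume that $\mathcal M$ is connected. If the first
polynomial is constant on $\mathcal M$, discard it and use induction.
Otherwise its critical set is null. Off that set, its level sets are
analytic hypersurfaces on which $\Phi$ has rank greater than $d-1$.
Induction and Fubini's theorem prove the claim. By conditioning, it
extends to randomized strategies.

\textit{(Simulation)}
Draw $\theta$ from a nondegenerate Gaussian law that is invariant under
orthogonal changes of coordinates. Let $R$ be an independent uniformly
distributed orthogonal matrix. The plant $(RAR^\tp,RB)$ has the same law
as $(A,B)$, and the same $H_T$ and $\Pi$. Let $g_0,\dots,g_N$ be
independent standard Gaussian vectors in $\R^n$. We simulate the procedure
on this plant using only polynomial queries on $(\theta,g_0,\dots,g_N)$.

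The simulator keeps a list of hidden vectors $z_j$, given as polynomials
in these variables. It also keeps explicit vectors $z_j'$ with the same
Gram matrix, which stand for $Rz_j$. To append a hidden vector $z$, it
queries $z^\tp z$ and every $z^\tp z_j$. This fixes $z'$ except for the
direction of its component orthogonal to the earlier $z_j'$. Two cases
occur.

If the target or an initial state $\xi$ is outside the span of the
$z_j'$, the simulator appends an unused $g_i$. For the free direction it
takes that of the orthogonal component of $\xi$. Then $\xi$ is a known
combination of the explicit vectors, and the same combination of hidden
vectors stands for $R^\tp\xi$.

To run an experiment, the simulator appends the hidden final state, which
is again a polynomial. It draws the free direction uniformly, and reports
$z'$ to the procedure.

Given its action on a subspace, a uniform orthogonal matrix is a uniform
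isometry between the two orthogonal complements. The image or preimage of
a new unit vector is therefore uniform in the relevant complement, which
is what the two cases produce. By induction, $\theta$ and the outcomes have
the correct joint law. A list of $k$ vectors costs $\binom{k+1}2$ queries.
We have $k\le N$ in (i) and (ii), and $k\le2N+1$ in (iii).

\textit{(Conclusion)}
By Step 2 in the proof of Theorem~\ref{thm:threshold}, the differentials
of $H_T$ and $\Pi$ have ranks at least $D$ and $nm$ on an open set of full
measure. In (i), apply the claim with $\Phi=H_T$. In (ii) and (iii), a
correct answer almost surely reveals $\Pi$ by Lemma~\ref{lem:one}, and we
apply the claim with $\Phi=\Pi$. The overall success probability is zero.
Since the density of $\theta$ is positive, the theorem follows.
\end{IEEEproof}

Under the assumptions of Theorem~\ref{thm:threshold}, no design of
experiments from rest can therefore save more than one experiment over
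random inputs when learning $H_T$. For a single minimum-energy input of an
undirected network, the best number of experiments from rest lies between
$\sqrt{2nm}-1$ and $\sqrt{2n(m+1)}+1$.

\section{Numerical reliability}

The preceding results assume exact data. They say nothing about
sensitivity at the threshold, where $\Pi$ may be very ill-conditioned.
For symmetric contractions and lossless systems, a square-root saving in
the horizon survives noise if performance is measured by terminal error
and energy. Matrix norms below are spectral norms.

\begin{theorem}{\bf\emph{(Noisy final states)}}\label{thm:noise}
Suppose that $A$ is known to be symmetric or known to be orthogonal, and
that $\|A\|\le1$ and $\|B\|\le1$. Let each final state be measured with an
error of norm at most $\varepsilon>0$, and assume that
$\eta=T(2\sqrt m\,\varepsilon+m\varepsilon^2)\le1$. From at most
$3m\lceil\sqrt T\rceil$ pulses of horizon $T$, one can compute a projector
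$\hat\Pi$ such that, for every input $u$,
\begin{align*}
\|C_T\hat\Pi u-C_Tu\|&\le\sqrt2\,\eta^{1/3}\|u\|,\\
\|\hat\Pi u\|&\le\|\Pi u\|+\eta^{1/3}\|u\| .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $s=\lceil\sqrt T\rceil$. Among the lags $0,\dots,T-1$, use the first
$s$, the last $s$, and the multiples of $s$. There are at most $3s$ of
them.

Every $k\le T-1$ is a multiple of $s$ plus one of the first lags. Every
$k$ with $T\le k<2T-s$ is a multiple of $s$ plus one of the last lags, and
every larger $k\le2T-2$ is a sum of two of the last lags. Also, every
$k\le T-1$ is one of the last lags minus a multiple of $s$. Block $(i,j)$
of $H_T$ depends only on $i+j$ for symmetric $A$, and only on $j-i$ for
orthogonal $A$. So each block equals $(A^aB)^\tp(A^bB)$ for two measured
lags $a$ and $b$.

The noisy version of this product has error at most $\eta/T$. Assembling
the blocks and symmetrizing gives $\hat H$ with $\|\hat H-H_T\|\le\eta$.
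Let $\hat\Pi$ be the spectral projector of $\hat H$ for the eigenvalues
above $\tau=\eta^{2/3}$. For $v=(I-\hat\Pi)u$,
\[
\|C_Tv\|^2=v^\tp H_Tv\le(\tau+\eta)\|u\|^2\le2\eta^{2/3}\|u\|^2 .
\]
For $v'=(I-\Pi)u$ we have $H_Tv'=0$, so
$\|\hat\Pi v'\|\le\|\hat Hv'\|/\tau\le\eta^{1/3}\|u\|$. The second bound
follows from $\hat\Pi u=\hat\Pi\Pi u+\hat\Pi v'$.
\end{IEEEproof}

\section{Conclusion and future work}

The final states of $N$ experiments carry $N(N+1)/2$ inner products. When
$A-A^\tp$ has small known rank, these determine almost every system up to
an orthogonal change of coordinates well before $N$ reaches $n$. Most of
the cost of identification goes into finding that change of coordinates,
and the optimal control problems considered here need its action on only
a few vectors.

Several questions remain. Theorem~\ref{thm:threshold} leaves the single
value $N=N_0$ undecided, and we have no efficient algorithm that works at
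the threshold with random inputs. For $r\gg m$, our upper and lower bounds
for adaptively learning one input do not match. We also have no matching
lower bound for the feedback gain, and no noise guarantee for general
systems with $r>0$.

\end{document}
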